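# Containment of Ontology-Mediated Queries in Datalog: Beyond UCQ Rewritability

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Berger and Pieris showed that containment of ontology-mediated queries (OMQs) is decidable if the left-hand side is rewritable into a union of conjunctive queries (UCQ) and the right-hand side has decidable evaluation. We study how far rewritability can be relaxed when the right-hand side is an arbitrary Datalog query. All queries are constant-free.

For forward OMQs, which are atomic queries under $\mathcal{EL}$-like Datalog rules, it cannot be relaxed: every non-rewritable query has an undecidable containment problem. It can be relaxed once edges may be followed backwards. For the guarded OMQs that ask for a two-way regular path between marked elements, we identify a condition, called elasticity, under which containment in Datalog is decidable. The condition is also necessary for classes of path queries closed under regular sublanguages. It follows that one can decide whether a Datalog query computes source-to-target connectivity on undirected graphs, although the same question for directed graphs is undecidable.

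## 1. Introduction

**Motivation and goals.** An OMQ combines a database query with an ontology, here a set of tuple-generating dependencies (tgds). Barceló, Berger and Pieris [1] analyze containment for OMQs based on guarded, non-recursive and sticky tgds. One of their results places almost no restriction on the right-hand side: containment is decidable if the left-hand language is UCQ rewritable and evaluation is decidable for the right-hand language [1, Theorem 11]. In particular, the right-hand side may be any Datalog query.

Their proof bounds the size of a counterexample in terms of the left-hand query alone. For a non-rewritable query, no such bound exists. We ask whether decidability fails as well.

**The context.** Containment between Datalog queries is undecidable [16]. The decidability results we know of with a genuinely recursive left-hand side restrict the right-hand side, for instance to non-recursive [7], MSO-definable [10] or guarded [5] queries.

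The closest precedent for fixing the left-hand side is due to Hopcroft [13]. For a fixed regular language $L$, inclusion of $L$ in a given context-free language is decidable exactly when $L\subseteq w_1^*\cdots w_k^*$ for some words $w_i$. This corresponds to having chain programs on the right. For full Datalog the boundary is different, since directed reachability already allows the right-hand side to simulate a counter machine (cf. [11]). One might expect the same of every non-rewritable query. We show that this is false.

| Left-hand side | Containment in Datalog | Source |
|---|---|---|
| UCQ rewritable | decidable | [1] |
| Elastic path OMQs | decidable | Theorem 5 |
| A class of path OMQs closed under regular sublanguages | decidable iff all members are elastic | Theorem 3 |
| A fixed 2RPQ with infinite image in the free group | undecidable | Theorem 11 |
| A fixed forward OMQ | decidable iff UCQ rewritable | Theorem 12 |

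*Table 1: Containment in an arbitrary Datalog query.*

**Our contributions.** Table 1 summarizes the results.

*Decidability without rewritability.* A path OMQ asks for a walk from a source to a target whose label lies in a regular language. We call the language elastic if every even-length word that can be pumped in it has a closed walk on the infinite path obtained by repeating that word. Undirected connectivity is an example. We show that every elastic language is generated, for the purposes of containment, by finitely many one-parameter families of words. Each family yields a boundedness problem for cost monadic logic.

*Lower bounds.* A single pumpable word that violates elasticity gives a sublanguage with undecidable containment. We also give two lower bounds that apply to individual queries. One of them shows that, among forward OMQs, the theorem of [1] cannot be extended by even one query.

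*Techniques from earlier work.* We use the theorem of Colcombet and Löding on cost functions over finite trees [9]. Related automata have been used to decide rewritability of guarded OMQs and of path queries [2, 3]. Folding one word onto another comes from containment of two-way regular path queries (2RPQs) [6]; see also [15]. Our $\sharp$-expressions come from the theory of distance automata (see [8]), and one step adapts an argument of Green and Rees [12].

**Discussion on applicability.** We prove decidability and claim no elementary complexity bound. The algorithm assumes that its left-hand input is elastic; we do not know whether elasticity of a given regular language is decidable. The classification of path OMQs is exact for classes closed under regular sublanguages, and does not settle every individual path OMQ.

**Organization.** Section 2 fixes notation, and Section 3 introduces path OMQs. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 treats equivalence, and Section 7 lists open problems. The longer proofs are in the appendix.

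## 2. Preliminaries

**Ontology-mediated queries.** A tgd is a rule $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where $\phi$ and $\psi$ are conjunctions of atoms. It is *full* if $\bar z$ is empty, and *guarded* if one body atom contains all body variables.

An OMQ $Q=(\mathbf S,\Sigma,q)$ consists of a data schema, a finite set of tgds and a conjunctive query (CQ). For a finite $\mathbf S$-database $D$, the set $Q(D)$ contains the tuples that answer $q$ in every model of $\Sigma$ extending $D$. For Boolean $Q$ we write $D\models Q$. We write $Q\subseteq Q'$ if $Q(D)\subseteq Q'(D)$ for all $D$. An OMQ is *UCQ rewritable* if it is equivalent to a UCQ over $\mathbf S$.

All tgds and CQs are constant-free. Answers are therefore preserved by homomorphisms $D\to D'$, which may move any element. A *Datalog query* is an OMQ whose tgds are full. For a class $\mathbb O$ of OMQs, we study the following problem.

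> PROBLEM: $\mathsf{Cont}(\mathbb O,\mathrm{Datalog})$
>
> INPUT: $Q\in\mathbb O$ and a Datalog query $Q'$ with the same data schema and arity.
>
> QUESTION: Is $Q\subseteq Q'$?

If $\mathbb O=\{Q\}$, we write $\mathsf{Cont}(Q,\mathrm{Datalog})$.

**Expansions.** Let $Q'$ be a Boolean Datalog query. We may assume that heads are single atoms over non-data predicates, and that the CQ is $\exists x\,\mathit{Goal}(x)$. A *proof tree* is a finite tree labeled by rules, with a $\mathit{Goal}$ rule at the root. A node has one child for each non-data body atom, and the child's head has the predicate of that atom.

To obtain the *expansion* of a proof tree, take fresh variables at every node, identify the arguments of each child's head with those of the corresponding body atom, and keep the data atoms. Then $D\models Q'$ iff some expansion maps to $D$; see [7].

**Cost monadic logic.** This logic extends monadic second-order logic (MSO) by atoms $|Y|\le N$. These atoms must occur positively, and $N$ is a single numerical parameter.

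**Theorem 1 [9].** *Given a cost monadic sentence $\varphi(N)$ over finite labeled ranked trees, it is decidable whether there is an $n$ such that all trees satisfy $\varphi(n)$.*

Expansions can be interpreted in proof trees, as in [10]. This gives:

**Proposition 2.** *Given a Boolean Datalog query $Q'$ and a cost monadic sentence $\varphi(N)$ over its data schema, it is decidable whether there is an $n$ such that all expansions of $Q'$ satisfy $\varphi(n)$.*

## 3. Path OMQs: The Basics

### 3.1 Words and Walks

The data schema consists of unary predicates $\mathit{Src},\mathit{Tgt}$ and finitely many binary predicates. A *role* is a binary predicate $R$ or its inverse $R^-$. A *letter* is a nonempty set of roles, and we omit the braces of singletons. For a letter $a$, let $a(x,y)$ be the conjunction of the atoms $R(x,y)$ for $R\in a$ and $R(y,x)$ for $R^-\in a$.

For a word $w=a_1\cdots a_n$, the structure $A_w$ has domain $\{0,\dots,n\}$ and the facts of $a_i(i-1,i)$ for each $i$. The database $D_w$ adds $\mathit{Src}(0)$ and $\mathit{Tgt}(n)$. For $y\ne\varepsilon$, the structure $Z_y$ is the analogous path on $\mathbb Z$, with a copy of $y$ starting at each multiple of $|y|$.

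A *walk* of $u$ from $s$ to $t$ in a structure is a homomorphism from $A_u$ that sends $0$ to $s$ and $|u|$ to $t$. It is *closed* if $s=t$. On $A_w$ and $Z_y$, every step of a walk changes the position by $\pm1$.

We write $u\preceq w$ if $u$ has a walk on $A_w$ from $0$ to $|w|$, that is, if $D_u\to D_w$. This is a preorder compatible with concatenation.

Let $L$ be a regular language, given by a finite automaton. The *path OMQ* $Q_L$ has the CQ $\exists x\,\mathit{Goal}(x)$ and the following guarded tgds:

$$
\begin{aligned}
\mathit{Src}(x)&\to P_q(x) &&\text{for initial } q,\\
P_q(x),\,a(x,y)&\to P_r(y) &&\text{for transitions } q\xrightarrow{a}r,\\
P_q(x),\,\mathit{Tgt}(x)&\to \mathit{Goal}(x) &&\text{for final } q.
\end{aligned}
$$

If all letters are singletons, we call $Q_L$ a 2RPQ. We have $D\models Q_L$ iff $D_w\to D$ for some $w\in L$. Hence

$$
Q_L\subseteq Q'\iff D_w\models Q'\text{ for all }w\in L. \tag{1}
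$$

### 3.2 Elasticity

**Definition 1.** A nonempty word $y$ of even length is *elastic* if it has a closed walk on $Z_y$, and *rigid* otherwise. A regular language $L$, and its query $Q_L$, are *elastic* if $L$ contains no language $xy^*z$ with $y$ rigid.

**Example 1.** Let $e=\{R,R^-\}$. Then $e^*$ is elastic, and $Q_{e^*}$ expresses connectivity along symmetric edges. It is not UCQ rewritable, because every $D_{e^n}$ is a minimal database satisfying it. The word $RR$ is rigid.

Let $\alpha=RR^-$, $\beta=PP^-$ and $\gamma=UU^-$. These words might express sharing a paper, an employer and a project. The language $(\alpha+\beta)^*$ is elastic, since both $\alpha$ and $\beta$ have closed walks at any point where an $\alpha$ meets a $\beta$. The word $\alpha\beta\gamma$ is rigid, since each of its walks on $Z_{\alpha\beta\gamma}$ advances by at least two positions.

Our main result is the following.

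**Theorem 3.** *Let $\mathcal L$ be a class of regular languages that contains every regular sublanguage of each of its members. Then $\mathsf{Cont}(\{Q_L\mid L\in\mathcal L\},\mathrm{Datalog})$ is decidable iff every $L\in\mathcal L$ is elastic.*

The closure assumption is needed because rigid words can be redundant. For $a=\{R,R^-,P\}$, the language $e^*+a^*$ is not elastic, but its query is equivalent to $Q_{e^*}$.

The proofs use four elementary properties of walks.

**Lemma 4.**

(a) *Let $f,g$ be walks of $u$ on the same path, with $f(0)-g(0)$ even, $f(0)\ge g(0)$ and $f(|u|)\le g(|u|)$. Then $u$ has walks from $f(0)$ to $g(|u|)$ and from $g(0)$ to $f(|u|)$.*

(b) *If $z$ is a prefix and a suffix of $w$, $|w|-|z|$ is even, and $A_w\to A_z$, then $w\preceq z$.*

(c) *If $y$ is elastic and $z$ is a prefix of $yyy\cdots$ with $|z|\ge 3|y|/2$, then $y^kz\preceq z$ for all $k$. In particular, $y^m\preceq y^n$ for $m\ge n\ge2$.*

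(d) *If $y$ is elastic, there is a point $h$ such that $yy$ has walks on $A_{yy}$ from $0$ to $h$, from $h$ to $h$, and from $h$ to $2|y|$.*

### 3.3 Plan of Attack

Section 4 gives one algorithm for all elastic languages (Theorem 5). Section 5 proves undecidability for every fixed language $xy^*z$ with $y$ rigid (Theorem 10). Together, these results prove Theorem 3.

## 4. Elastic Languages

**Theorem 5.** *Given an automaton whose language $L$ is elastic, and a Boolean Datalog query $Q'$, one can decide whether $Q_L\subseteq Q'$.*

**A first glimpse.** For $n\ge1$, a database over $\{\mathit{Src},\mathit{Tgt},R\}$ maps to $D_{e^n}$ iff it is bipartite with sources and targets on the appropriate sides, and sources are at distance at least $n$ from targets. So (1) essentially asks whether this distance is unbounded on the suitable expansions of $Q'$. Proposition 2 answers that question. The general proof has two steps:

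1. Replace $L$ by finitely many one-parameter families of words.
2. Describe homomorphisms into each family by MSO conditions and lower bounds on distances.

### 4.1 Finite Basis Property

Fix an automaton $\mathfrak A$ for $L$ in which every state lies on an accepting run and every closed run has even length. The second property is obtained by recording parity in the state. A *loop* is the label of a nonempty closed run. Every loop is elastic.

*Expressions* are defined inductively:

- The label of a run from $p$ to $q$ is an expression from $p$ to $q$.
- If $E$ leads from $p$ to $q$ and $F$ from $q$ to $r$, then $EF$ leads from $p$ to $r$.
- If $F$ leads from $p$ to $p$ and contains a letter, then $F^\sharp$ leads from $p$ to $p$.

For $n\ge2$, the word $E(n)$ is obtained by reading every $\sharp$ as the exponent $n$. It labels a run between the states of $E$. By induction and Lemma 4(c),

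$$
E(m)\preceq E(n)\qquad(m\ge n\ge 2). \tag{2}
$$

Write $E\sqsubseteq F$ if for every $n\ge2$ there is an $m\ge2$ with $E(m)\preceq F(n)$. By (2), this preorder is compatible with concatenation. Moreover, $F^\sharp\sqsubseteq F^k$ for all $k\ge2$.

**Proposition 6.** *For elastic $L$, one can compute a finite set $\mathcal E$ of expressions from initial to final states such that every $w\in L$ satisfies $E\sqsubseteq w$ for some $E\in\mathcal E$.*

For example, when $L=(\alpha+\beta)^*$, the expression $(\alpha^\sharp\beta^\sharp)^\sharp$ accounts for all words that begin with $\alpha$ and end with $\beta$.

### 4.2 Reduction to Boundedness

A homomorphism into a long path assigns a position to each element, which MSO cannot do directly. Elasticity allows us to guess positions only modulo a period, and to recover suitable absolute positions from a distance function.

**Proposition 7.** *For every expression $E$, one can compute an MSO sentence $\psi_E(n)$, with additional atoms $|Y|\ge n$ occurring positively, such that for all databases $G$ and all $n\ge2$,*

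$$
G\to D_{E(4n+4)}\ \Longrightarrow\ G\models\psi_E(n)\ \Longrightarrow\ G\to D_{E(n)}.
$$

*Proof of Theorem 5.* Compute $\mathcal E$ as in Proposition 6. Every $E(n)$ with $E\in\mathcal E$ belongs to $L$, and every $D_w$ with $w\in L$ receives a homomorphism from some $D_{E(n)}$. By (1), containment holds iff $D_{E(n)}\models Q'$ for all $E\in\mathcal E$ and $n\ge2$.

Fix $E$. By Proposition 7, all $D_{E(n)}$ satisfy $Q'$ iff, for every $n\ge2$, some expansion of $Q'$ satisfies $\psi_E(n)$. With $N=n-1$, the negation of $\psi_E$ is a cost monadic sentence, and it is monotone in $N$. Proposition 2 therefore decides this condition. ∎

## 5. Lower Bounds

Our reductions start from the undecidable question of whether a deterministic two-counter machine $M$ halts when started with zero counters [14]. They share a Datalog program $\Pi_M$ that runs $M$ along a binary relation $\mathit{Next}$.

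Let $\mathit{Dom}$ be the active domain, which is Datalog definable. An atom $C_s(b,t,u,v)$ describes a configuration in state $s$. The elapsed time and the two counters are the displacements of $t,u,v$ from the base $b$. With initial state $s_0$, the program contains

$$
\mathit{Dom}(b)\to C_{s_0}(b,b,b,b),\qquad C_s(b,t,u,v)\to \mathit{Alive}(b,t)\quad\text{for all }s.
$$

If $s$ increments the first counter and moves to $s'$, it contains

$$
C_s(b,t,u,v),\mathit{Next}(t,t'),\mathit{Next}(u,u')\to C_{s'}(b,t',u',v).
$$

If $s$ moves to $s'$ when the first counter is zero, and otherwise decrements it and moves to $s''$, it contains

$$
\begin{aligned}
C_s(b,t,b,v),\mathit{Next}(t,t')&\to C_{s'}(b,t',b,v),\\
C_s(b,t,u,v),\mathit{Next}(t,t'),\mathit{Next}(u',u),\mathit{Alive}(b,u')&\to C_{s''}(b,t',u',v).
\end{aligned}
$$

The second counter is treated symmetrically.

Consider the elements within distance $N$ of $b$, following $\mathit{Next}$ in either direction. We call $b$ *$N$-graded* if they admit an integer labeling $g$ with $g(b)=0$ and $g(v)=g(u)+1$ for every fact $\mathit{Next}(u,v)$ among them.

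**Lemma 8.**

(a) *If $M$ does not halt, then $\mathit{Alive}(b,t)$ is derived whenever a $\mathit{Next}$-path leads from $b$ to $t$.*

(b) *If $M$ halts after $N$ steps, $b$ is $N$-graded, and $\mathit{Alive}(b,t)$ is derived, then a $\mathit{Next}$-path of length at most $N$ leads from $b$ to $t$.*

### 5.1 Rigid Words

By definition, a rigid word cannot return to its starting point. With enough context on both sides, it must in fact move by exactly one period.

**Lemma 9.** *Let $y$ be rigid and $\ell=|y|$. There is an $\ell$-periodic function $\sigma:\mathbb Z\to\{1,-1\}$ with the following property. In any walk of $y^{2\ell+1}$ on $Z_y$, if the middle copy of $y$ starts at $i$, it ends at $i+\sigma(i)\ell$.*

Taking this middle step as $\mathit{Next}$, we obtain:

**Theorem 10.** *If $y$ is rigid, then $\mathsf{Cont}(Q_{xy^*z},\mathrm{Datalog})$ is undecidable for all words $x,z$.*

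### 5.2 Individual Queries

For many languages there is no need to pass to a sublanguage. A word of singleton letters denotes an element of the free group on the binary predicates, where $R^-$ is the inverse of $R$.

**Theorem 11.** *If $Q_L$ is a 2RPQ and $L$ has infinite image in the free group, then $\mathsf{Cont}(Q_L,\mathrm{Datalog})$ is undecidable.*

This covers every 2RPQ given by an infinite language without inverses, as well as $(R+R^-)^*$.

The last lower bound allows branching recursion. An OMQ over unary and binary predicates is *forward* if its CQ is an atom $A(x)$ with $x$ free, and each tgd has one of the forms

$$
\phi(x)\to B(x),\qquad \phi(x),R(x,y),\phi'(y)\to B(x).
$$

Here $\phi$ and $\phi'$ are conjunctions of unary atoms, which may be empty in the second form. These rules correspond to $\mathcal{EL}$ inclusions with a concept name on the right.

**Theorem 12.** *For every forward OMQ $Q$, the problem $\mathsf{Cont}(Q,\mathrm{Datalog})$ is decidable iff $Q$ is UCQ rewritable.*

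## 6. Applications

The converse containment $Q'\subseteq Q_L$ is decidable for every regular $L$ [10]. It says that all expansions of $Q'$ satisfy an MSO sentence, which is a special case of Proposition 2. We can thus check Datalog programs against elastic specifications.

**Corollary 13.**

(a) *Equivalence of an elastic path OMQ and a Datalog query is decidable.*

(b) *Given a Boolean Datalog query over $\{\mathit{Src},\mathit{Tgt},R\}$, it is decidable whether it expresses source-to-target reachability on all databases in which $R$ is symmetric. Without the symmetry restriction, this is undecidable.*

*Proof.* Part (a) follows from Theorem 5 and the observation above.

For (b), correctness on symmetric databases is equivalent to

$$
Q_{e^*}\subseteq Q'\subseteq Q_{(R+R^-)^*}.
$$

These containments suffice because both outer queries express reachability on symmetric databases. The first is necessary by (1), as each $D_{e^n}$ is symmetric. The second is necessary because $D\models Q'$ implies that the symmetric closure of $D$ satisfies $Q'$. Both containments are decidable.

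Finally, $Q_{R^*}\subseteq Q'$ iff the Datalog query $Q'\wedge Q_{R^*}$ is equivalent to $Q_{R^*}$. So Theorem 11 gives undecidability in the directed case. ∎

## 7. Conclusions

With arbitrary Datalog on the right, UCQ rewritability is the exact limit of decidable containment for forward OMQs. For classes of path OMQs closed under regular sublanguages, the limit is elasticity, which admits non-rewritable queries. It remains open whether elasticity can be recognized, what the complexity of the elastic case is, and how to classify individual guarded OMQs.

## APPENDIX

## Proofs of Sections 2 and 3

### Proof of Proposition 2

Attach to each node of a proof tree one leaf for each variable of its rule. The resulting trees form an MSO-definable set. The identification of variables is the equivalence closure of a local relation on these leaves, so it is MSO definable.

Represent each equivalence class by its leftmost leaf. This interprets the expansion in the tree and preserves the cardinality of sets. Translate $\varphi$ through the interpretation, and apply Theorem 1 to the sentence stating that the tree is not a proof tree or satisfies the translation. ∎

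### Proof of Lemma 4

(a) The difference $f-g$ is even and changes by at most two per step. It therefore vanishes somewhere, and we can switch between the walks there.

(b) Let $g:A_w\to A_z$ and $d=|w|-|z|$. If $g(0)$ is odd, replace $g$ by $g\circ g$, viewing $A_z$ as the initial part of $A_w$. We may thus assume that $g(0)$ is even.

The function $g(t)-t$ is even and decreases by zero or two per step. It starts at a nonnegative value and ends at a value at most $-d$. Hence there are $i\le j$ with $g(i)=i$ and $g(j)=j-d$. The required walk is $t\mapsto t$ up to $i$, then $g$ up to $j$, and then $t\mapsto t-d$.

(c) A closed walk of $y$ visits an interval of length at most $|y|/2$. Translate it by a multiple of $|y|$ into $[0,3|y|/2]$ and repeat it. This gives a $|y|$-periodic homomorphism $\rho:Z_y\to Z_y$ with image in that interval. Thus $A_{y^kz}\to A_z$, and (b) applies.

(d) Replacing $\rho$ by $\rho\circ\rho$ if necessary, assume that $h=\rho(0)$ is even. On $[0,2|y|]$, the map $\rho$ is a closed walk of $yy$ at $h$. Apply (a) to this walk and the identity. ∎

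## Proofs of Section 4

### Proof of Proposition 6

We first show that every sufficiently long run can be replaced by one containing an iteration.

**Lemma 14.** *One can compute $k_0\ge1$ such that, whenever a word $w$ of length $k_0$ labels a run from $p$ to $q$, there is an expression $uy^\sharp u'$ from $p$ to $q$, where $u,y,u'$ are words and $uy^nu'\preceq w$ for all $n\ge0$.*

*Proof.* For a word $w$, consider the graph of pairs $(r,i)$, where $r$ is a state and $0\le i\le|w|$. It has an arc from $(r,i)$ to $(r',j)$ if there is a transition $r\xrightarrow{a}r'$ such that $a$ has a walk from $i$ to $j$ on $A_w$.

Call $w$ *stiff* for $(p,q)$ if it labels a run from $p$ to $q$, and no path from $(p,0)$ to $(q,|w|)$ in this graph repeats a vertex. This is an MSO property of $w$. By the Büchi–Elgot–Trakhtenbrot theorem, the stiff words form an effectively regular language.

Suppose this language is infinite. Pumping simultaneously in an automaton for it and in $\mathfrak A$ gives an expression $xy^\sharp z$ from $p$ to $q$, with $x,y,z$ words, such that $xy^2z$ is stiff. But $xy^nz\preceq xy^2z$ for every $n\ge2$. The graph for $xy^2z$ thus has arbitrarily long paths between its two designated vertices, a contradiction.

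Choose $k_0$ larger than the length of every stiff word, for all pairs of states. For a run label of length $k_0$, a path with a repeated vertex supplies $u,y,u'$. ∎

Define a finite directed graph $\Gamma$ whose vertices are the triples $v=(p,w,q)$ of Lemma 14. For each vertex, fix words $u_v,y_v,u'_v$ as in the lemma, and let $r_v$ be the state at which $y_v$ loops. There is an edge from $v$ to $v'$ if the last state of $v$ is the first state of $v'$. We identify this edge with the expression

$$
y_v^\sharp\,u'_v\,u_{v'}\,y_{v'}^\sharp
$$

from $r_v$ to $r_{v'}$. We identify a path of $\Gamma$ with the concatenation of its edges. Paths may be empty and may repeat edges. A *$T$-path* uses only edges from the set $T$.

**Lemma 15.** *Every closed path $\lambda$ of $\Gamma$ satisfies $\lambda\lambda\sqsubseteq\lambda$.*

*Proof.* Assume that $\lambda$ is nonempty and based at $v$, and put $y=y_v$. Write $\lambda(n)=y^nx_ny^n$, where $x_n$ labels a closed run at $r_v$. Choose $m\ge n$ with $|y^m|\ge|x_n|$. Then

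$$
(\lambda\lambda)(m)\ \preceq\ y^mx_ny^mx_ny^m\ \preceq\ y^mx_ny^m\ \preceq\ \lambda(n).
$$

The outer steps follow from (2). The middle step is Lemma 4(c), applied to the loop $y^mx_n$. ∎

**Lemma 16.** *Let $T$ be a nonempty, strongly connected set of edges, and $v_0$ one of its vertices. One can compute a nonempty closed $T$-path $\zeta$ at $v_0$ such that $\zeta\lambda\zeta\sqsubseteq\zeta$ for every closed $T$-path $\lambda$ at $v_0$.*

*Proof.* Choose an integer $c$ such that $n\le|t(n)|\le cn$ for all edges $t$ and all $n\ge2$. Put $K=c(|T|+2)$. Let $\zeta$ be a closed $T$-path at $v_0$ that contains every $T$-path of at most $K+2$ edges.

Fix $n\ge2$. Let $\mathcal F$ be the set of factors of the words $\pi(n)$, where $\pi$ ranges over $T$-paths. Take $u\in\mathcal F$ with $|u|>Kn$. Completing the edges at its two ends, and returning with at most $|T|$ further edges, shows that $u$ is a factor of $\mu(n)$ for a closed $T$-path $\mu$ with

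$$
|\mu(n)|\le|u|+Kn.
$$

The word $\mu(n)$ is a loop, so it has a closed walk on $Z_{\mu(n)}$. This walk visits an interval of length at most $|\mu(n)|/2$. Hence $A_u\to A_{u'}$ for some $u'\in\mathcal F$ with

$$
|u'|\le(|u|+Kn)/2<|u|.
$$

By iteration, every $A_u$ with $u\in\mathcal F$ maps to some $A_{u'}$ with $u'\in\mathcal F$ and $|u'|\le Kn$. Such a word $u'$ meets at most $K+2$ edges, so it is a factor of $\zeta(n)$. In particular, $A_{(\zeta\lambda\zeta)(n)}\to A_{\zeta(n)}$. Closed runs have even length, so Lemma 4(b) gives $(\zeta\lambda\zeta)(n)\preceq\zeta(n)$. ∎

The next lemma is a one-sided form of the Green–Rees argument [12].

**Lemma 17.** *Let $\pi$ be a $T$-path using every edge of $T$, and let $t_1\cdots t_k$ be a $T$-path starting where $\pi$ ends. There is a path $\tau$ back to the end of $\pi$ such that $\pi t_1\cdots t_k\tau\sqsubseteq\pi$. It is a concatenation of $k$ suffixes of $\pi$ and at most $k^2$ edges of $T$.*

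*Proof.* For $0\le j<k$, choose an occurrence of $t_{j+1}$ in $\pi$. Let $\beta_j$ be the part of $\pi t_1\cdots t_j$ after that occurrence. Then $t_{j+1}\beta_j$ is a closed suffix of $\pi t_1\cdots t_j$. Lemma 15 gives

$$
\pi t_1\cdots t_{j+1}\beta_j\sqsubseteq\pi t_1\cdots t_j.
$$

Take $\tau=\beta_{k-1}\cdots\beta_0$. ∎

Call a set of $T$-paths *covered* if, for all vertices $v,v'$, one can compute finitely many expressions from $r_v$ to $r_{v'}$ with two properties:

- Every path $\pi$ of the set from $v$ to $v'$ satisfies $E\sqsubseteq\pi$ for one of these expressions $E$.
- Each of these expressions $E$ satisfies $E\sqsubseteq\pi$ for some $T$-path $\pi$ from $v$ to $v'$.

Finite sets are covered. Covered sets are closed under finite union and concatenation.

**Lemma 18.** *For every edge set $T$, the set of all $T$-paths is covered.*

*Proof.* We use induction on $|T|$. The case $T=\varnothing$ is trivial.

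Call a $T$-path *small* if it omits an edge of $T$ or is a single edge. Call it *$k$-small* if it is a concatenation of at most $k$ small paths. By induction, the $k$-small paths are covered for every $k$.

Factor a $T$-path as $\pi=\pi_1\cdots\pi_j\pi'$ by repeatedly removing the shortest prefix that uses every edge. The remainder $\pi'$ is small, and each $\pi_i$ and all its suffixes are 2-small. Paths with $j\le1$ are therefore covered.

Paths with $j\ge2$ exist only if $T$ is strongly connected. In that case, fix $v_0$ and $\zeta$ as in Lemma 16. Apply Lemma 17 to each $\pi_i$, inserting a shortest $T$-path to $v_0$ followed by $\zeta$. We obtain

$$
\kappa_0\,\zeta\,\kappa_1\,\zeta\cdots\zeta\,\kappa_j\sqsubseteq\pi .
$$

Every $\kappa_i$ is $B$-small, for a computable $B$ depending only on $T$ and $\zeta$. The paths $\kappa_1,\dots,\kappa_{j-1}$ are closed at $v_0$.

Let $F_1,\dots,F_s$ cover the $B$-small closed paths at $v_0$, and put

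$$
H=F_1\zeta F_2\zeta\cdots F_s\zeta .
$$

The second property of covers and Lemma 16 give $\zeta F_i\zeta\sqsubseteq\zeta$ for each $i$. Deleting all the factors $F_i\zeta$ gives $\zeta H\sqsubseteq\zeta$. Deleting all but a suitable one gives $\zeta H\sqsubseteq\zeta\kappa_i\zeta$ for $0<i<j$. Consequently,

$$
\zeta H^\sharp\ \sqsubseteq\ \zeta H^{j+1}\ \sqsubseteq\ \zeta H^{j-1}\ \sqsubseteq\ \zeta\kappa_1\zeta\cdots\kappa_{j-1}\zeta .
$$

Thus $F\zeta H^\sharp F'\sqsubseteq\pi$, where $F$ and $F'$ come from the covers of the $B$-small paths to and from $v_0$. There are finitely many such expressions. Each has the second property of covers, because $F\zeta H^\sharp F'\sqsubseteq F\zeta F'$. ∎

To finish the proof of Proposition 6, put the words of $L$ shorter than $k_0$ into $\mathcal E$. For any other $w\in L$, cut an accepting run into blocks of length $k_0$ and a shorter remainder $w'$. The blocks form a path $\pi$ of $\Gamma$, say from $v$ to $v'$. By Lemma 14,

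$$
u_v\,\pi\,u'_{v'}\,w'\sqsubseteq w.
$$

Replace $\pi$ by a member of the cover from Lemma 18, with $T$ the set of all edges. There are finitely many choices for this member and for $v,v',w'$. Add all resulting expressions from initial to final states to $\mathcal E$. ∎

### Proof of Proposition 7

**Terms.** We use auxiliary *terms*, built from words by concatenation and an operation $\theta^\circ$. The latter is applied only to terms with at least two letters. For $n\ge2$, a term has two interpretations.

The word $\theta\langle n\rangle$ is obtained by reading $\circ$ as the exponent $n$.

The structure $\theta[n]$ has a first and a second *terminal*:

- For a word $w$, it is $A_w$ with its two ends.
- For a concatenation, the second terminal of the first structure is identified with the first terminal of the second.
- For $\theta^\circ$, take points $0,\dots,n$, with terminals $0$ and $n$. For each pair of points $(i,i')$ with $i'\in\{i,i+1\}$, attach a fresh copy of $\theta[n]$ whose terminals are identified with $i$ and $i'$.

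Translate an expression $E$ into a term $\hat E$ by recursively replacing $F^\sharp$ with $\hat F^2(\hat F^4)^\circ\hat F^2$. Then $\hat E\langle n\rangle=E(4n+4)$.

We claim that $\hat E[n]\to A_{E(n)}$ by a homomorphism preserving terminals. In the induction, only $E=F^\sharp$ needs an argument. Put $X=F(n)$ and $Y=XX$. Lemma 4(d) gives points $h_0,\dots,h_n$ in the $n+1$ blocks of $A_{Y^{n+1}}$, with the following walks:

- $Y$ walks from the start to $h_0$, and from $h_n$ to the end.
- $YY$ walks from $h_i$ to $h_i$, and from $h_i$ to $h_{i+1}$.

With the induction hypothesis, these walks map $\hat E[n]$ to $A_{X^{2n+2}}$. Since $X^{2n+2}\preceq X^n$, the claim follows.

**Formulas.** Let $V$ be a set of elements of $G$, and let $G[V]$ be the structure on $V$ formed by the binary facts within $V$. For $I,O\subseteq V$, write $(V,I,O)\to B$ if some homomorphism $G[V]\to B$ sends $I$ to the first terminal of $B$ and $O$ to the second. We construct formulas $\chi_\theta$ such that

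$$
(V,I,O)\to A_{\theta\langle n\rangle}\ \Longrightarrow\ \chi_\theta(V,I,O)\ \Longrightarrow\ (V,I,O)\to\theta[n]. \tag{3}
$$

The proposition then follows by taking $\psi_E$ to be $\chi_{\hat E}$, applied to the domain, $\mathit{Src}$ and $\mathit{Tgt}$.

*Words.* The formula states that the required homomorphism exists. This is expressible in MSO because the target is a fixed finite structure.

*Concatenation.* The formula $\chi_{\theta_1\theta_2}$ states that there are sets $V_1\supseteq I$ and $V_2\supseteq O$ with union $V$, such that every fact of $G[V]$ lies within one of them and

$$
\chi_{\theta_1}(V_1,I,V_1\cap V_2)\ \wedge\ \chi_{\theta_2}(V_2,V_1\cap V_2,O).
$$

The first implication of (3) follows by taking the preimages of the two subpaths. The second follows by gluing homomorphisms.

*Iteration.* The formula $\chi_{\theta^\circ}$ states that there are sets $V_0,V_1,J_0,J_1$ satisfying three conditions.

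1. We have $V=V_0\cup V_1$, and every fact of $G[V]$ lies within $V_0$ or $V_1$. The set $J=V_0\cap V_1$ contains $I\cup O$ and is the disjoint union of $J_0$ and $J_1$.
2. The formula $\chi_\theta(V_b,J_b,J_{1-b})$ holds for $b=0,1$.
3. The distance from $I$ to $O$ is at least $n$ in the weighted graph defined next.

A *$b$-cell* is a connected component of $G[V_b]$, ignoring edge directions. The weighted graph has vertex set $J$. Whenever $x,x'\in J$ lie in a common $b$-cell, there is an arc from $x$ to $x'$. Its weight is one if $x\in J_b$ and $x'\in J_{1-b}$, and zero otherwise.

The arcs of each weight are MSO definable. Condition 3 says that $|Y|\ge n$ for every set $Y$ such that $O$ is reachable from $I$ using zero-weight arcs and weight-one arcs ending in $Y$. To see the equivalence, it suffices to consider simple paths. All cardinality atoms therefore occur positively.

For the first implication of (3), let $h$ map $(V,I,O)$ to the path of $(\theta\langle n\rangle)^n$, and put $d=|\theta\langle n\rangle|\ge2$. Let $V_b$ be the preimage of the intervals $[kd,(k+1)d]$ with $k\in\mathbb Z$ and $k\equiv b\pmod 2$. Let $J_b$ be the preimage of their left ends.

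Condition 1 is immediate. Intervals of equal parity are disjoint and nonadjacent. We can therefore superimpose them, and condition 2 follows by induction. Also, each cell maps into a single interval, so $h/d$ increases along an arc by at most its weight. Since $h/d$ is $0$ on $I$ and $n$ on $O$, condition 3 holds.

For the second implication, condition 2 and induction give homomorphisms $h_b:(V_b,J_b,J_{1-b})\to\theta[n]$. For $x\in J$, put

$$
\operatorname{lev}(x)=\min\{n,\operatorname{dist}(I,x)\}.
$$

This is $0$ on $I$ and $n$ on $O$.

Consider a $b$-cell $K$. The zero-weight arcs make $\operatorname{lev}$ constant on $K\cap J_b$, say $i$, and constant on $K\cap J_{1-b}$, say $i'$. The arcs between these sets give $i\le i'\le i+1$. If either set is empty, choose the missing values so that $i=i'$.

Use $h_b$ to map $K$ into the copy of $\theta[n]$ attached to $(i,i')$. Distinct cells overlap only in $J$, where their maps agree with $\operatorname{lev}$. Every fact lies in a cell. The union of these maps is thus the required homomorphism to $\theta^\circ[n]$. ∎

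## Proofs of Section 5

### Proof of Lemma 8

(a) Let $b=b_0,\dots,b_m=t$ be a $\mathit{Next}$-path, and let $(s_j,c_j,d_j)$ be the $j$-th configuration of $M$. Note that $c_j,d_j\le j$. By induction on $j\le m$, the program derives $C_{s_j}(b,b_j,b_{c_j},b_{d_j})$, and hence $\mathit{Alive}(b,b_j)$. The $\mathit{Alive}$ premise needed for a decrement is supplied by an earlier index.

(b) Let $g$ be the grading. We show by induction on derivations that every derived fact $C_s(b,t,u,v)$ has an index $j\le N$ such that:

- a $\mathit{Next}$-path of length $j$ leads from $b$ to $t$;
- $u$ and $v$ are within distance $j$ of $b$;
- $(s,g(u),g(v))$ is the $j$-th configuration of $M$.

This holds for the initial fact. A transition rule applies only to a non-halting state, so its premise has $j<N$ and the new elements remain in the domain of $g$.

An increment changes $g$ correctly. The zero rule requires $u=b$, and thus $g(u)=0$. In the decrement rule, the induction hypothesis applies to the fact from which $\mathit{Alive}(b,u')$ was derived. It gives $g(u')\ge0$, so $g(u)=g(u')+1>0$. Every rule therefore follows the run of $M$. ∎

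### Proof of Lemma 9

**Step 1: in a walk $f$ of $y^k$ on $Z_y$, the sequence $f(0),f(\ell),\dots,f(k\ell)$ is strictly monotone.**

Consecutive values differ because $y$ is rigid. All values have the same parity because $\ell$ is even. Suppose three consecutive values $s,s',s''$ have a maximum or a minimum at $s'$. Lemma 4(a), applied to the walks from $s$ to $s'$ and from $s'$ to $s''$, gives a closed walk of $y$ at $s'$. This contradicts rigidity.

**Step 2: if $y^a$, with $a\ge1$, has a walk from $i$ to $i+b\ell$ for an integer $b$, then $|b|=a$.**

Clearly $|b|\le a$. Repeating translates of the walk gives an endomorphism $\phi$ of $Z_y$ with $\phi(t+a\ell)=\phi(t)+b\ell$. Its $k$-th iterate satisfies

$$
\phi^k(t+a^k\ell)=\phi^k(t)+b^k\ell .
$$

By Step 1, $|b|^k\ell\ge a^k$ for all $k$. Hence $|b|\ge a$.

**Step 3: a walk $f$ of $y^{2\ell+1}$ never turns within its middle copy.**

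Two of the values $f(0),f(\ell),\dots,f(\ell^2)$ are congruent modulo $\ell$. By Step 2, $f$ does not turn within some interval $[j\ell,(j+1)\ell]$ with $j<\ell$. The last $\ell$ copies similarly give such an interval with index $j'>\ell$. By Step 1, both are traversed in the same direction $s\in\{1,-1\}$.

Periodic repetition shows that

$$
\phi_1(t)=f(j\ell)+st,\qquad \phi_2(t)=f(j'\ell)+st
$$

are endomorphisms of $Z_y$. The map $\phi_1^{2\ell}$ is a translation by a multiple of $\ell$, so $\phi_1^{-1}$ is an endomorphism too. Thus $\phi_2\phi_1^{-1}$, which is translation by $\delta=f(j'\ell)-f(j\ell)$, is an endomorphism.

We can therefore concatenate $\ell$ translates of the restriction of $f$ to $[j\ell,j'\ell]$. The result is a walk of $y^{\ell(j'-j)}$ with displacement $\delta\ell$. Step 2 gives $|\delta|=\ell(j'-j)$. So $f$ does not turn within $[j\ell,j'\ell]$, which contains the middle copy.

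**Step 4: the direction depends only on the starting point modulo $\ell$.**

Otherwise, after a translation, $y$ would walk from some $i$ to $i+\ell$ and also from $i+\ell$ to $i$. This contradicts Step 1. ∎

### Proof of Theorem 10

Let $\ell=|y|$. Write $W_u(s,t)$ for the conjunction, with fresh intermediate variables, stating that $u$ walks from $s$ to $t$. The Boolean query $Q_M$ consists of $\Pi_M$ and the rules

$$
\begin{aligned}
W_{y^\ell}(s,b),\,W_y(b,b'),\,W_{y^\ell}(b',t)&\to\mathit{Next}(b,b'),\\
\mathit{Dom}(t)&\to\mathit{Good}(t,t),\\
\mathit{Next}(b,b'),\,\mathit{Good}(b',t),\,\mathit{Alive}(b,t)&\to\mathit{Good}(b,t),\\
\mathit{Src}(s),W_{xy^\ell}(s,b),\mathit{Good}(b,t),W_{y^\ell z}(t,s'),\mathit{Tgt}(s')&\to\mathit{Goal}(s').
\end{aligned}
$$

We also add rules accepting the source-to-target walks of $xy^kz$ for $k<2\ell$.

Suppose $M$ does not halt. In $D_{xy^kz}$ with $k\ge2\ell$, the middle $k-2\ell$ copies of $y$ form a $\mathit{Next}$-path. Lemma 8(a) supplies all the required $\mathit{Alive}$ facts. By (1), $Q_{xy^*z}\subseteq Q_M$.

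Suppose $M$ halts after $N$ steps, and assume $D_{xy^kz}\models Q_M$ for a sufficiently large $k$. The added rules cannot apply, since their walks are too short. So there is a $\mathit{Next}$-path that starts within $|x|+\ell^2$ positions of the source and ends at a point $t$ within $|z|+\ell^2$ positions of the target. Every earlier point $b$ of this path satisfies $\mathit{Alive}(b,t)$.

A $\mathit{Next}$-step moves by at most $\ell$ positions. We can therefore choose such a point $b$ within $\ell$ positions of the middle of $y^k$. For large $k$, all $\mathit{Next}$ facts within distance $N$ of $b$ have their defining walks inside the $y^k$ part. By Lemma 9, they all have the form $\mathit{Next}(i,i+s\ell)$ for one sign $s$.

Hence $g(i)=s(i-b)/\ell$ shows that $b$ is $N$-graded. Lemma 8(b) gives $|t-b|\le N\ell$, which is false for large $k$. Thus $Q_{xy^*z}\subseteq Q_M$ iff $M$ does not halt. ∎

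### Proof of Theorem 11

Let $K$ be the set of freely reduced forms of the words of $L$. By Benois' theorem [4], the reduced forms of a regular language form a regular language. Since $K$ is infinite, it contains some $xy^*z$ with $y\ne\varepsilon$.

Let $\mathit{Eq}(u,v)$ mean that some walk from $u$ to $v$ has a label reducing to $\varepsilon$. Datalog defines this relation by reflexivity, transitivity, and the rule

$$
r(u,u'),\,\mathit{Eq}(u',v'),\,r(v,v')\to\mathit{Eq}(u,v)
$$

for every role $r$. Obtain $\tilde D$ from $D$ by closing every data relation under $\mathit{Eq}$ in each argument. This transformation is Datalog definable, and $D\models Q_L$ implies $\tilde D\models Q_K$.

The query $Q_M$ works on $\tilde D$, with $\mathit{Next}$ defined by the walks of $y$. It accepts if $\tilde D\models Q_{K\setminus xy^*z}$, or if the following conjunction has a match:

$$
\mathit{Src}(s),\ W_x(s,b),\ \mathit{Alive}(b,t),\ W_z(t,s'),\ \mathit{Tgt}(s').
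$$

If $M$ does not halt, Lemma 8(a) gives $Q_L\subseteq Q_M$.

If $M$ halts after $N$ steps, choose $w\in L$ that reduces to $xy^{N+1}z$. Label each position of $D_w$ by the group element of the corresponding prefix of $w$. A walk of $u$ in $\tilde D_w$ multiplies the label by $u$ on the right. So $xy^{N+1}z$ is the only reduced word with a source-to-target walk, and the first acceptance condition fails.

A $\mathit{Next}$-step multiplies the label by $y$, which has infinite order. Every element is therefore $N$-graded. By Lemma 8(b), the second condition would give a source-to-target walk of the reduced word $xy^jz$ for some $j\le N$. This is impossible, so $D_w\not\models Q_M$. ∎

### Proof of Theorem 12

If $Q$ is UCQ rewritable, decidability follows from [1, Theorem 11]. Assume that it is not.

By a *tree* we mean a database whose binary facts form a tree directed away from its root. Unfolding a derivation shows that, for every $a\in Q(D)$, there is a tree whose root is an answer to $Q$ and which maps to $D$, sending the root to $a$.

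For each $N$, there are finitely many rooted trees of depth at most $N$, up to homomorphic equivalence. Hence there is a tree $U_N$ whose root is an answer, but ceases to be one when the tree is truncated at depth $N$. Otherwise, the trees of depth at most $N$ whose roots are answers would form a UCQ rewriting.

Construct $Q_M$ from $\Pi_M$ as follows. Let $\mathit{Next}$ be the union of the binary data relations, and introduce a binary predicate $B'$ for each unary predicate $B$. For each unary data predicate, add

$$
B(x),\mathit{Alive}(b,x)\to B'(b,x).
$$

In each tgd of $Q$, replace every unary atom $B(v)$ by $B'(b,v)$, where $b$ is a fresh variable. Add $\mathit{Alive}(b,v)$ to the body for each original variable $v$. If the CQ of $Q$ is $A(x)$, the CQ of $Q_M$ is $A'(x,x)$.

Every element in a derivation of $A(a)$ is reachable from $a$ along $\mathit{Next}$. If $M$ does not halt, Lemma 8(a) therefore gives $Q\subseteq Q_M$.

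If $M$ halts after $N$ steps, depth is a grading at the root $a$ of $U_N$. By Lemma 8(b), a derivation of $A'(a,a)$ would yield a derivation of $A(a)$ using only elements of depth at most $N$. This contradicts the choice of $U_N$, so $Q\not\subseteq Q_M$. ∎
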